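\documentclass[acmsmall]{acmart}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\Vs}{\boldsymbol{V}_s}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{The diminishing cost of multi-objective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oliveira and Takahashi suggested that critical points of a multi-objective problem should become cheaper to find as objectives are added. We prove that they do, and we determine the rate. Consider $m$ smooth nonconvex objectives in $n$ variables, with bounded sublevel sets, under Smale's rank assumption, which excludes redundant objectives. For fixed $n$ and $m\le n-8$, the randomized query complexity of finding an $\epsilon$-critical point is
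\[
\Theta\big(\epsilon^{-2+8/(n-m+5)}\big).
\]
Thus each additional objective lowers the exponent by exactly as much as the removal of one variable. The upper bound holds for every $m\le n$, and is attained by combining multi-objective steepest descent with random sampling of a set of dimension $n-m+1$. The lower bound comes from a landscape of nested dead ends. It also shows that every method which sees only a fixed weighted sum of the objectives is polynomially slower. For $m=1$ the result determines, in every dimension $n\ge9$, the randomized complexity of finding stationary points in a bounded region, a problem that goes back to Vavasis.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the number of queries needed to find a \emph{critical} point of $F(\x)\equiv[f_1(\x),\dots,f_m(\x)]^T$, where the objectives $f_i:\R^n\to\R$ have Lipschitz continuous gradients. A query returns the value and the gradient of one objective at one point. Let $-\Vs(\x)$ be the shortest vector in the convex hull of $\nabla f_1(\x),\dots,\nabla f_m(\x)$, and put
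\[
\omega(\x)\equiv\|\Vs(\x)\|.
\]
The vector $\Vs$ is the steepest descent direction of Fliege and Svaiter \cite{fs}, and $\omega(\x)=0$ exactly when no direction decreases all objectives to first order. We call $\x$ \emph{$\epsilon$-critical} if $\omega(\x)\le\epsilon$. Steepest descent finds such a point with $O(m/\epsilon^2)$ queries \cite{fvv}.

\paragraph{Problem description}
Oliveira and Takahashi \cite{ot} pointed out a tension in this bound. The critical set only grows when an objective is added, yet the bound grows too, so that the cheapest strategy available was to discard all objectives but one. They proposed a method whose iterations have a cost independent of $m$, and closed by suggesting that the total cost should actually \emph{decrease} with $m$.

Two situations must be set aside for this to be possible. If all objectives coincide, nothing has been added. And if $n$ may grow without bound as $\epsilon\to0$, the $\Omega(1/\epsilon^2)$ bound of \cite{cdhs} applies to every $m$. We therefore fix $n$ and $\sigma\in(0,1]$, and let $\mathcal F(n,m,\sigma)$ be the class of maps $F$ such that:\\
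\\
\textbf{A1.} \textit{Each $\nabla f_i$ is $1$-Lipschitz.}\\
\textbf{A2.} \textit{Each $f_i$ satisfies $f_i(\x)\ge f_i(\boldsymbol 0)+\sigma$ for $\|\x\|\ge1$.}\\
\textbf{A3.} \textit{If $\|\x\|\le1$ and $\omega(\x)\le\sigma$, then $\|\sum_ic_i\nabla f_i(\x)\|\ge\sigma\|\boldsymbol c\|$ whenever $\sum_ic_i=0$.}\\

The unit constants in \textbf{A1} and \textbf{A2} are a choice of scale. Condition \textbf{A3} is a quantitative form of Smale's rank assumption \cite{smale}: at a critical point the Jacobian has the largest rank it can have, namely $m-1$. By compactness, any $F$ with this property in the unit ball satisfies \textbf{A3} for some $\sigma>0$. For $m=1$ the condition is void. We ask:\\
\\
\textbf{Q1.} \textit{Can a multi-objective method be faster than every method that minimizes one objective, or one fixed weighted sum of them?}\\
\textbf{Q2.} \textit{How does the optimal number of queries depend on $m$?}\\

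The answers are governed by the number
\[
d\equiv n-m+1.
\]
Theorem \ref{the:upper} gives a randomized method that uses $O(\epsilon^{-2d/(d+4)})$ queries for every $d\ge1$. Theorem \ref{the:lower} shows that no randomized method does better when $d\ge9$ and $\sigma$ is below a constant. In that range the complexity is therefore
\begin{equation}\label{eq:main}
\Theta\big(\epsilon^{-2d/(d+4)}\big)=\Theta\big(\epsilon^{-2+8/(n-m+5)}\big),
\end{equation}
which answers \textbf{Q2}. For example, in $20$ variables the exponent is $5/3$ with one objective, $8/5$ with five and $18/13$ with twelve. Corollary \ref{cor:scalar} answers \textbf{Q1}: with a fixed weighted sum the exponent remains that of $m=1$. Throughout, implied constants may depend on $n$ and $\sigma$, and $\epsilon$ is sufficiently small.

\paragraph{Paper layout}
The rest of this section reviews earlier work. Section \ref{sec:balanced} introduces the \emph{balanced set}, a $d$-dimensional set to which the search can be confined. The first part of Section \ref{sec:results} presents the method and its guarantee, and the second part proves the matching lower bound. Section \ref{sec:discussions} discusses the scope of the results. Two auxiliary lemmas are proved in the appendix.

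\subsection{On low-dimensional methods and lower bounds}

The multi-objective complexity bounds of \cite{fvv,ot,sampaio} are dimension free, and their exponents do not depend on $m$. Gains from additional objectives have recently been studied for best-arm identification \cite{xue}, which is a different model.

For one objective on an $n$-dimensional cube, Vavasis \cite{vavasis} combined a grid search with gradient descent to obtain $O(\epsilon^{-2n/(n+2)})$ queries. The deterministic cut-and-flow method of Bubeck and Mikulincer \cite{bm} lowers the exponent to $2(n-1)/(n+1)$. The exponent is known to be $1/2$ for $n=2$ \cite{vavasis,bm,hz}, and the one-dimensional problem is treated in \cite{cbs}. For fixed $n\ge3$, the lower bounds known to us hide a single path in a grid, and their exponents are at most $1$. For $m=1$, where \textbf{A2} plays the role of the cube, our exponent $2n/(n+4)$ is smaller than that of cut-and-flow for all $n\ge3$. We have not found either half of (\ref{eq:main}) in the literature, even for $m=1$.

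Several ingredients are borrowed. The balance between a grid and a descent phase is that of \cite{vavasis,bm}. Sampling before descending is Aldous's method for discrete local search \cite{aldous}. Hiding a random path that advances along one coordinate is a device from lower bounds for that problem \cite{aaronson,zhang}. The averaging step in Lemma \ref{lem:queries} is a hybrid argument in the manner of \cite{bbbv}.

\section{The balanced set}\label{sec:balanced}

Fix $F\in\mathcal F(n,m,\sigma)$ with $m\le n$, and write $\g_i=\nabla f_i(\x)$. By \textbf{A2} each objective has a minimizer in the unit ball, so $\|\g_i\|\le1+\|\x\|$. Define
\[
\bar f\equiv\frac1m\sum_if_i,\qquad\delta\equiv\frac{\sigma}{2m},\qquad\Omega\equiv\{\x:\bar f(\x)\le\min\bar f+\delta^2/2\}.
\]
The set $\Omega$ lies in the unit ball, and $\omega\le\|\nabla\bar f\|\le\delta$ on it by \textbf{A1}. Hence \textbf{A3} applies throughout $\Omega$.

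\begin{lemma}\label{lem:interior}
Let $\x\in\Omega$. Then:
\begin{enumerate}
\item $\g_i^T\Vs(\x)=-\omega(\x)^2$ for every $i$.
\item For every $\boldsymbol b\in\R^m$ there is a vector $\boldsymbol u$, computable from the gradients, such that the numbers $b_i+\g_i^T\boldsymbol u$ are all equal and at most $\max_ib_i$, and $\|\boldsymbol u\|\le\sqrt m\,(\max_ib_i-\min_ib_i)/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E=\{\sum_ic_i\g_i:\sum_ic_i=0\}$. The projection of $-\nabla\bar f(\x)$ onto $E$ is $\sum_ic_i\g_i$ with $\sum_ic_i=0$ and $\|\boldsymbol c\|\le\delta/\sigma=1/(2m)$. So the weights $\lambda_i=1/m+c_i$ are positive and $\sum_i\lambda_i\g_i$ is orthogonal to $E$. This vector is the shortest one in the affine hull of the gradients, and it lies in their convex hull. It therefore equals $-\Vs(\x)$, and part 1 follows.

On zero-sum vectors, the map $\boldsymbol c\mapsto\sum_ic_i\g_i$ has singular values at least $\sigma$. Its adjoint is $\boldsymbol u\mapsto((\g_i-\nabla\bar f)^T\boldsymbol u)_i$. With $\bar b$ the mean of $\boldsymbol b$, we can thus solve $(\g_i-\nabla\bar f)^T\boldsymbol u=\bar b-b_i$ with $\boldsymbol u\in E$ of the stated length. The numbers $b_i+\g_i^T\boldsymbol u$ are then equal. Averaging with the weights $\lambda_i$ shows that their common value is $\sum_i\lambda_ib_i$.
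\end{proof}

A search over a $(\delta/2)$-net of the unit ball finds, with $O(1)$ queries, an \emph{anchor} $\boldsymbol a$ with $\bar f(\boldsymbol a)\le\min\bar f+\delta^2/8$. Subtract constants from the objectives so that $F(\boldsymbol a)=\boldsymbol 0$, and put
\[
P(\x)\equiv\max_if_i(\x),\qquad D(\x)\equiv\max_if_i(\x)-\min_if_i(\x).
\]
Note that $P(\x)\le\delta^2/4$ implies $\x\in\Omega$. The \emph{balanced set} is $\{\x\in\Omega:D(\x)=0\}$. By part 1 of Lemma \ref{lem:interior}, the steepest descent direction is tangent to it. The next two lemmas show that it has dimension at most $d$ and can be located cheaply. A \emph{cube of side $h$} means a closed cell of the grid $h\mathbb Z^n$.

\begin{lemma}\label{lem:count}
For fixed $K$ and $h\le1$, only $O(h^{-d})$ cubes of side $h$ meet $\{\x\in\Omega:D(\x)\le Kh\}$.
\end{lemma}
\begin{proof}
We may assume that $h$ is small. Cover $\Omega$ by $O(1)$ balls of radius $\sigma/(4\sqrt m)$ with centres in $\Omega$. Fix one, and let $E$ be the $(m-1)$-dimensional space of the previous proof at its centre. The Jacobian of $\Theta=(f_i-\bar f)_i$ is $\sqrt m$-Lipschitz, and at the centre it stretches vectors of $E$ by at least $\sigma$. Hence, in the concentric ball of twice the radius,
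\[
\|\Theta(\x)-\Theta(\x')\|\ge\tfrac{\sigma}{2}\|\x-\x'\|\quad\text{whenever }\x-\x'\in E.
\]
The cubes to be counted that meet the ball lie in the larger ball, and $\|\Theta\|=O(h)$ on them. Each translate of $E$ thus meets their union in a set of diameter $O(h)$. By Fubini's theorem the union has volume $O(h^{m-1})$. Dividing by $h^n$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:list}
Let $w$ be a small power of $1/4$ and let $Z=\{\x:P(\x)\le\delta^2/8,\ D(\x)\le w\}$. With $O(w^{-d/2})$ queries one can list a family $\mathcal B$ of $O(w^{-d})$ cubes of side $w$ that includes every such cube meeting $Z$. Every cube of $\mathcal B$ lies in $\Omega$, and $D=O(w)$ on it.
\end{lemma}
\begin{proof}
Start with the unit cubes that make up $[-1,1]^n$. At side $h$, query all objectives at the centre of each current cube. Keep the cube if $P\le\delta^2/8+Kh$ and $D\le Kh$ at its centre, and split the kept cubes into cubes of side $h/2$. The constant $K$ is chosen so that every cube of side $h\ge w$ meeting $Z$ passes the test. For small $h$ the kept cubes lie in $\Omega$, so there are $O(h^{-d})$ of them by Lemma \ref{lem:count}. We stop at $h=\sqrt w$, after $O(w^{-d/2})$ queries.

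On each surviving cube, the linearization at its centre approximates every $f_i$ within $nw/8$. Split it into cubes of side $w$, and keep those at whose centre the linearized objectives differ by at most $(K+n)w$. This needs no queries and keeps every cube that meets $Z$. Since $D=O(w)$ on the kept cubes, Lemma \ref{lem:count} bounds their number.
\end{proof}

\section{Sampled descent and its optimality}\label{sec:results}

\subsection{A guarantee that improves with the number of objectives}

Let $w$ be a power of $1/4$ within a factor $4$ of $\epsilon^{4/(d+4)}$. For $B\in\mathcal B$, linearize the objectives at the centre of $B$. Let $\val(B)$ be the minimum over $B$ of the largest of these linearizations, attained at $\x_B$. It costs $m$ queries.

Choose a constant $K_1\ge1$ such that the vector $\boldsymbol u$ of Lemma \ref{lem:interior}, for $\boldsymbol b=F(\x)$, has length at most $K_1w$ whenever $\x$ lies in a cube of $\mathcal B$. Two cubes are \emph{adjacent} if their distance is at most $K_1w$. With $\eta=(n+K_1^2)w^2$ we have
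\begin{equation}\label{eq:val}
P(\x_B)\le\val(B)+\eta,\qquad\val(B)\le P(\x)+\eta\quad\text{for all }\x\in B.
\end{equation}

\begin{algorithm}[H]
\SetAlgoLined
$\x\leftarrow\x_B$, and then $\x\leftarrow\x+\boldsymbol u$ with $\boldsymbol u$ from Lemma \ref{lem:interior} for $\boldsymbol b=F(\x)$\;
\For{$\lceil16\eta/\epsilon^2\rceil$ steps}{
 if $\omega(\x)\le\epsilon$, output $\x$ and halt the whole method\;
 $\x\leftarrow\x+\epsilon\,\Vs(\x)/\omega(\x)$\;
}
return a cube of side $w$ that contains $\x$\;
\caption{\label{alg:descend}Descend$(B)$}
\end{algorithm}

\begin{lemma}\label{lem:descend}
Suppose that $\val(B)\le\eta$ and that Descend$(B)$ does not halt. Then $B$ and the cubes containing the iterates form a chain of adjacent cubes of $\mathcal B$. All have value at most $\val(B)+3\eta$, and the last has value at most $\val(B)-5\eta$.
\end{lemma}
\begin{proof}
After line 1 we have $P\le\val(B)+2\eta$ and $D\le2\eta$, by Lemma \ref{lem:interior} and \textbf{A1}. A step from a point of $\Omega$ changes each objective by $-\epsilon\omega$, up to an error of at most $\epsilon^2/2$. So it lowers $P$ by at least $\epsilon^2/2$ and raises $D$ by at most $\epsilon^2$. By induction all iterates satisfy $P\le3\eta$ and $D=O(w^2)$, and hence lie in $Z\subset\Omega$. The steps have length $\epsilon\le w$, and together they lower $P$ by at least $8\eta$. Now apply (\ref{eq:val}).
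\end{proof}

\begin{algorithm}[H]
\SetAlgoLined
find the anchor $\boldsymbol a$ and list the family $\mathcal B$\;
evaluate $\val$ at a cube containing $\boldsymbol a$ and at $\lceil w^{-d/2}\rceil$ independent uniform cubes of $\mathcal B$\;
let $B_0$ be the best of these, \ \ $\tau\leftarrow\val(B_0)$ \ \ and \ \ $B_1\leftarrow$ Descend$(B_0)$\;
explore the connected component $\mathcal K$ of $B_1$ in $\{B\in\mathcal B:\val(B)<\tau\}$\;
let $B_2$ be a cube of least value in $\mathcal K$, and run Descend$(B_2)$\;
\caption{\label{alg:sampled}Sampled descent}
\end{algorithm}

\begin{theorem}\label{the:upper}
Let $1\le m\le n$. For every $F\in\mathcal F(n,m,\sigma)$, Algorithm \ref{alg:sampled} always halts with an $\epsilon$-critical point, and its expected number of queries is $O(\epsilon^{-2d/(d+4)})$.
\end{theorem}
\begin{proof}
Since $P(\boldsymbol a)=0$, we have $\tau\le\eta$. If the first descent does not halt, then $\val(B_2)\le\val(B_1)\le\tau-5\eta$. Suppose the second does not halt either. By Lemma \ref{lem:descend} it follows a chain of cubes of value at most $\tau-2\eta$, so it stays in $\mathcal K$. But it ends in a cube of value below $\val(B_2)$, a contradiction.

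A further uniform cube has value strictly below those of $s$ independent uniform cubes with probability at most $1/(s+1)$. Hence $\mathbb E|\mathcal K|\le|\mathcal B|w^{d/2}=O(w^{-d/2})$. Each cube has $O(1)$ neighbours, so line 4 costs $O(|\mathcal K|)$ queries. The expected total is $O(w^{-d/2}+w^2/\epsilon^2)=O(\epsilon^{-2d/(d+4)})$.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{the:lower}
Let $1\le m\le n-8$. There are $\sigma_0,c>0$, depending only on $n$, with the following property for all $\sigma\le\sigma_0$ and all small $\epsilon$. For every randomized algorithm that makes at most $c\,\epsilon^{-2d/(d+4)}$ queries, there is an $F\in\mathcal F(n,m,\sigma)$ on which it returns an $\epsilon$-critical point with probability at most $1/5$.
\end{theorem}

The work lies in the following mono-objective statement.

\begin{proposition}\label{prop:mono}
Let $d\ge9$. There are $c>0$ and $c_1\in(0,1/2]$ such that for every small $\epsilon$ there is a random function $\phi:\R^d\to\R$ with these properties. Its gradient is $1$-Lipschitz, and $\phi(\z)\ge\phi(\boldsymbol 0)+c_1(\|\z\|^2-1/4)$ for all $\z$. Any algorithm that makes at most $c\,\epsilon^{-2d/(d+4)}$ queries returns a point with $\|\nabla\phi\|\le\epsilon$ with probability at most $1/5$.
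\end{proposition}

\begin{proof}[Proof of Theorem \ref{the:lower}]
Write $\x=(\z,\z')\in\R^d\times\R^{m-1}$. Let $\boldsymbol p_1,\dots,\boldsymbol p_m$ be the vertices of a regular simplex with $\|\boldsymbol p_i\|=1/8$, and put $f_i=\phi(\z)+c_1\|\z'-\boldsymbol p_i\|^2$. For $m=1$ take $f_1=\phi$. Conditions \textbf{A1}--\textbf{A3} hold with $\sigma=c_1/4$. A query to $F$ is answered by one query to $\phi$, and $\omega(\x)\ge\|\nabla\phi(\z)\|$.
\end{proof}

\begin{corollary}\label{cor:scalar}
Let $n\ge9$ and $2\le m\le n$, let $\sigma$ be small enough, and fix weights $\pi_i\ge0$ summing to one. Suppose an algorithm has access only to $\sum_i\pi_if_i$, and finds an $\epsilon$-critical point of every $F\in\mathcal F(n,m,\sigma)$ with probability at least $1/2$. Then it needs $\Omega(\epsilon^{-2n/(n+4)})$ queries.
\end{corollary}
\begin{proof}
Take $\phi$ from Proposition \ref{prop:mono} in dimension $n$, and put $f_i=\phi(\x)+\boldsymbol p_i^T\x$. Here the $\boldsymbol p_i$ are the vertices of a randomly rotated regular simplex of edge $c_1/4$, placed so that $\sum_i\pi_i\boldsymbol p_i=\boldsymbol 0$. Conditions \textbf{A1}--\textbf{A3} hold with $\sigma=c_1/8$. The algorithm sees only $\phi$, so its output $\x$ is independent of the rotation. Now $\omega(\x)$ is at least the length of the component of $\nabla\phi(\x)$ orthogonal to all $\boldsymbol p_i$, which is a projection onto a uniformly random subspace of dimension $d\ge1$. With probability $9/10$ this length is at least a constant times $\|\nabla\phi(\x)\|$. Since $1/5+1/10<1/2$, the claim follows.
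\end{proof}

The rest of this section proves Proposition \ref{prop:mono}. We first build a function with $O(1)$-Lipschitz gradient, containing a valley of length about $\ell$ and slope about $1$, and rescale at the end.

A valley of depth $\ell$ is visible from distance $\sqrt\ell$, so by itself it can be followed with about $\sqrt\ell$ queries. To prevent this we send a narrow \emph{stream} through a sequence of wide \emph{chambers}. Each chamber is a dead end whose floor slopes backwards, and the stream leaves it at a random place. An algorithm must either search the walls for that place or follow the stream along the floor. Following is expensive because the same construction is repeated inside the chamber at a smaller scale.

\paragraph{The scales}
Put $k=d-1$ and $\theta=(d+2)/(2d-2)\in(1/2,11/16]$. Three constants depending only on $d$ are fixed in this order: $C_0$ in (\ref{eq:root}) below, then $A=1+\sqrt{2C_0}$, and then a large $\ell_*$. Given a large $\ell$, define
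\[
\ell_{J+1}=\ell,\qquad\ell_J=\ell^\theta,\qquad\ell_j=\ell_{j+1}^{0.7}\quad(0\le j<J),
\]
with $J$ chosen so that $\ell_*\le\ell_0<\ell_*^2$. Let $E_j=\ell_j$ for $j\ge J$ and $E_j=\ell_j^{1.001}$ for $j<J$. For $0\le j\le J$ put
\[
w_j=\sqrt{\ell_{j+1}},\qquad R_j=w_j(E_jE_{j+1})^{1/d},\qquad b_j=w_j(E_jw_j/R_j)^{1/(k-1)}.
\]
Since $E_j\le E_{j+1}\le E_j^k$, we have $w_j\le b_j\le R_j$. The definitions give
\begin{equation}\label{eq:volumes}
\frac{w_j^k}{b_j^{k-1}R_j}=\frac1{E_j},\qquad\frac{w_j^k}{R_j^k}\le\frac{b_j^{k-1}w_j}{R_j^k}=\frac1{E_{j+1}}.
\end{equation}
Also $R_J=\ell_J$, and $R_j\le\ell_{j+1}^{0.69}$ for all $j$ because $d\ge9$. As $0.69\cdot0.7$ and $0.7^2$ are below $1/2$, we can choose $\ell_*$ so that
\begin{equation}\label{eq:scales}
Aw_j\le R_j,\quad6R_{j-1}\le w_j,\quad C_0\ell_{j-1}\le w_j,\quad\sum_j\frac{R_j}{\ell_j}\le2,\quad\sum_j\frac{\ell_j}{\ell_{j+1}}\le\frac12.
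\end{equation}
Finally let $W=14\sqrt k\,R_J$ and $N=\ell^{(d+4)/(2d)}$. Then $N^d=\ell R_J^k$, and
\[
1\ll\ell/N\ll\sqrt\ell\ll W\ll N\ll\ell.
\]

\paragraph{The tube}
The valley will lie in a tube of length $O(\ell)$ and radius $W$, coiled inside a ball of radius $O(N)$. Write points of $\R^d$ as $\z=(z_0,\z')\in\R\times\R^k$, and put $t_1=2N+17\ell$.

\begin{lemma}\label{lem:tube}
There is a smooth embedding $\Psi$ of $(-\infty,t_1]\times\{\y\in\R^k:\|\y\|\le W\}$ into $\R^d$, with a unit-speed central curve $\Gamma(t)=\Psi(t,\boldsymbol 0)$, such that:
\begin{enumerate}
\item $\Psi(t,\y)=(t,\y)$ for $t\le2N$.
\item For $t\ge2N$ we have $\|\Psi\|=O(N)$, and the first coordinate of $\Gamma$ satisfies $\Gamma_0'=\Omega(N/\ell)$.
\item $\partial_t\Psi$ is a multiple of $\Gamma'$, with a factor in $[1/2,3/2]$.
\item $\Psi$ and its inverse have first derivatives $O(1)$ and second derivatives $O(1/W)$.
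\end{enumerate}
The constants depend only on $d$.
\end{lemma}
\begin{proof}
See Appendix \ref{sec:aux}.
\end{proof}

Choose $\Lambda=\Theta(\ell/N)$ so that $(\Lambda-1)\Gamma_0'\ge3$, and define
\[
V(\z)=34-z_0+\int_0^{z_0}\min\{r_+,\Lambda\}\,dr,\qquad h_*(t)=t+V(\Gamma(t)).
\]
The function $V$ is affine for $z_0\ge N$. For some $C_0\ge90$ depending only on $d$, we have
\begin{equation}\label{eq:root}
34\le h_*\le C_0\ell,\qquad h_*'\ge4\ \text{ for }t\ge4,\qquad(h_*')^2=O(h_*),\qquad|h_*''|=O(1).
\end{equation}

\paragraph{The chambers}
We work in the coordinates $(t,\y)$ and think of $t$ as time. The stream is a curve $\gamma(t)\in\R^k$. A chamber $u$ exists during an interval of time, and consists of an axis-parallel box $K_u(t)\subset\R^k$ and a floor height $h_u(t)$. Both are generated by recursive \emph{visits}. Fix a smooth nondecreasing function $s$ with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$.

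A visit $u$ of level $j\le J$ receives the centre $\boldsymbol o$ of its parent. Drop the index $j$, and put $S=[-b,b]^{k-1}\times[-w,w]$. The visit draws independent uniform variables $\xi\in[-R,R]^k$, $\zeta\in S$ and $\upsilon\in[0,R]$. Its centre is $\boldsymbol c=\boldsymbol o+\xi$. It has five phases, in each of which $r$ denotes the time since the phase began.
\begin{enumerate}
\item \emph{Approach}, of duration $R$. The stream moves from its position $\boldsymbol p$ to $\boldsymbol c$, along $\boldsymbol p+s(r/R)(\boldsymbol c-\boldsymbol p)$.
\item \emph{Opening}, of duration $R$. The stream rests. The chamber is created, at time $t_u$ say, with $K_u=\boldsymbol c+s(r/R)\,(S+[-Aw,Aw]^k)$ and $h_u=34+4(t-t_u)$. After this phase the box stays fixed and the floor keeps rising.
\item \emph{Children}. If $j\ge1$, then $\lfloor\ell_j/\ell_{j-1}\rfloor$ independent visits of level $j-1$ follow one another.
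\item \emph{Crossing}, of duration $R$. The stream moves to $\boldsymbol c+\zeta$, in the same manner as in phase 1.
\item \emph{Exit}, of duration $4R$. The stream has velocity $s(\frac{r-\upsilon}{w})\,s(\frac{4R-r}{w})\,\boldsymbol e_k$. The term $(r-2R)_+^2$ is added to $h_u$, and the chamber is deleted at $r=3R$.
\end{enumerate}
The \emph{root} is a visit of level $J+1$ with centre $\boldsymbol 0$ and no chamber. Its phase 3 runs from time $2N$ to a time $t_{\rm end}$. Before that, $\gamma=\boldsymbol 0$. Afterwards the stream rests, and this rest counts as phase 4 of the root. Visits of level $0$ are called \emph{leaves}.

The following facts are read off from the definition and (\ref{eq:scales}).
\begin{itemize}
\item[\textbf{F1.}] All phases begin at deterministic times. A visit of level $j$ lasts at most $7\ell_j\sum_{i\le\min\{j,J\}}R_i/\ell_i\le14\ell_j$ and contains at most $\ell_j$ leaves; for the root this refers to phase 3. The total number of leaves is $q\ge\ell/(2\ell_0)$.
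\item[\textbf{F2.}] During a visit of level $j\le J$, the stream and the boxes of the visit and its descendants stay in $\boldsymbol o+[-6R_j,6R_j]^k$. Call the visit \emph{sheltered} during phases 3 and 4, and during the part $r\le\upsilon+w$ of phase 5. While it is sheltered, the stream and the boxes of its descendants lie in $\boldsymbol c+S+[-w,w]^k$, and $h_u\le C_0\ell_j$.
\item[\textbf{F3.}] All speeds are $O(1)$. The accelerations in phases 1, 2, 4 and 5 of a visit of level $j$ are $O(1/w_j)$.
\item[\textbf{F4.}] The chambers existing at one time are nested. Each contains the stream, except that in phase 5 the stream may have left the innermost one. It is then outside only in the last coordinate, and recedes at speed $1$.
\item[\textbf{F5.}] In phase 5, for $r\ge\upsilon+w$, we have $\gamma=\boldsymbol c+\zeta+(g(r)-\upsilon)\boldsymbol e_k$ with $g$ deterministic.
\end{itemize}

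The stream, the root and each existing chamber contribute one \emph{piece}:
\[
H_0=1+\|\y-\gamma(t)\|^2+(t-t_{\rm end})_+^2,\qquad H_*=h_*(t),\qquad H_u=h_u(t)+2\dist(\y,K_u(t))^2.
\]
We combine them by a smooth minimum that ignores large pieces exactly.

\begin{lemma}\label{lem:smin}
Let $H_p$ be finitely many positive functions with locally Lipschitz gradients. Define $H$ by $\sum_p(2-H_p/H)_+^2=1$, and call $p$ \emph{active} at a point if $H_p<2H$ there. Then:
\begin{enumerate}
\item $\frac12\min_pH_p<H\le\min_pH_p$, with equality on the right if only one piece is active.
\item $\nabla H=\sum_p\mu_p\nabla H_p$, where $\mu_p\ge0$ vanishes for inactive pieces and $1/2\le\sum_p\mu_p\le1$. Deleting pieces that are inactive at a point changes neither $H$ nor $\nabla H$ at that point.
\item Suppose that at most four pieces are active at each point, and that active pieces satisfy $\|\nabla H_p\|^2=O(H_p)$ and $\|\nabla^2H_p\|=O(1)$ almost everywhere. Then $\|\nabla^2H\|=O(1)$ almost everywhere.
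\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{sec:aux}.
\end{proof}

Define $f(t,\y)=-t+H(t,\y)$ for $t\le t_1$. The \emph{target} is the set of points with $t>t_{\rm end}$ at which the stream is active.

\begin{lemma}\label{lem:local}
Let $u$ be a visit of level $j\le J$ running at time $t$.
\begin{enumerate}
\item If the stream, the chamber of $u$ or the chamber of a descendant is active at $(t,\y)$, then $H\le C_0\ell_{j+1}$. Hence $\y$ is within distance $(A-1)w_j$ of that stream or box.
\item If $u$ is sheltered, and the stream or the chamber of a descendant is active, then $H\le C_0\ell_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The distance bound in part 1 follows from $H_p<2H$. Part 1 implies part 2: by \textbf{F2} the point $\y$ lies in $K_u$, so $H\le h_u\le C_0\ell_j$. Part 1 holds for $j=J$ because $H\le h_*$. For $j<J$ it is part 2 applied to the parent of $u$. The lemma follows by downward induction on $j$.
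\end{proof}

\begin{lemma}\label{lem:smooth}
The gradient of $f$ is $O(1)$-Lipschitz, and $\|\nabla f\|=O(\sqrt\ell)$.
\end{lemma}
\begin{proof}
When a chamber is created, $H_u>2H_0$. When it is deleted, $H_u\ge R_j^2>2C_0\ell_{j+1}$. In both cases it is inactive nearby, in the second case by Lemma \ref{lem:local}. So creation and deletion cause no singularity.

If a chamber of level $j$ is active, then $H\le C_0\ell_{j+1}$. An ancestor of level $i$ with $j+2\le i\le J$ has floor at least $4R_i\ge4C_0\ell_{i-1}$ by (\ref{eq:scales}), and so is inactive. Thus the active pieces are among the stream, the root and two chambers.

The squared distance to a box is a sum of $k$ squared overshoots. By \textbf{F3} and (\ref{eq:root}), every piece satisfies $\|\nabla H_p\|^2=O(H_p)$. Its second derivatives are $O(1)$, apart from products of an overshoot and an acceleration. An acceleration caused by a visit of level $j$ is $O(1/w_j)$, and where the piece is active the overshoot is $O(w_j)$ by Lemma \ref{lem:local}. Lemma \ref{lem:smin} now gives both claims, the second because $H\le C_0\ell$.
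\end{proof}

\begin{lemma}\label{lem:slope}
There is a constant $c_2>0$ such that $\|\nabla f\|\ge c_2$ at every point with $t\ge4$ outside the target.
\end{lemma}
\begin{proof}
If $t\le t_{\rm end}$ and $\|\y-\gamma(t)\|<4$, then $H_0<17$ and all other pieces are at least $34$. So $H=H_0$ nearby, and the derivative of $f$ along $(1,\gamma')$ is $-1$.

In the remaining cases the stream is inactive or $\|\y-\gamma(t)\|\ge4$. Regard the stream as a box reduced to a point, and project all boxes onto coordinate $i$. By \textbf{F4}, a right endpoint lying to the left of $y_i$ has a velocity at least $1$ below that of any left endpoint lying to the right of $y_i$. So there is a $\nu_i=O(1)$ that exceeds the velocities of the first kind by at least $1/2$, and falls short of those of the second kind by at least $1/2$.

Along $(1,\boldsymbol\nu)$, every positive overshoot then grows at rate at least $1/2$. The squared distance to each box therefore grows at a rate no less than the distance itself. All floors rise at rate at least $4$. Hence every active piece has derivative at least $4$ along $(1,\boldsymbol\nu)$, and $f$ has derivative at least $-1+4/2=1$.
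\end{proof}

\paragraph{The target is hidden}
Number the leaves $1,\dots,q$ in order of time, and let $\tau_i$ be the time at which phase 4 of leaf $i$ begins. Let $\mathcal I_i$ consist of the random variables used before $\tau_i$. It contains the centres of the visits that contain leaf $i$, but not their variables $\zeta$ and $\upsilon$, and it contains nothing about later visits.

A point $(t,\y)$ is \emph{exposed for $i$} if $t>\tau_i$ and either the stream, or the chamber of a visit beginning after $\tau_i$, is active there. The \emph{predicted answer} at a point is the true value and gradient if $t\le\tau_i$. For $t>\tau_i$ it is the value and gradient obtained after deleting the stream and those chambers. The predicted answer is determined by $\mathcal I_i$, and by Lemma \ref{lem:smin} it is correct at every point that is not exposed. Every point of the target is exposed for every $i$.

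\begin{lemma}\label{lem:risk}
There are deterministic numbers $\rho_i(t)$ with $\sum_{i=1}^q\rho_i(t)=O(1)$, uniformly in $t$, such that
\[
\Pr[(t,\y)\text{ is exposed for }i\mid\mathcal I_i]\le\rho_i(t)\quad\text{for all }\y.
\]
\end{lemma}
\begin{proof}
Put $\rho_i(t)=0$ when $t\le\tau_i$. Otherwise, let $v$ be the visit of lowest level running at time $t$. If $v$ is in phase 1 or 4, let $v'$ be the previous sibling or the last child whose end started this phase, when there is one. Let $\mathcal A$ consist of $v$, its ancestors and $v'$; it has at most two members of each level. Let $u$ be the member of $\mathcal A$ of lowest level that contains leaf $i$, and let $j$ be its level.

We show that $\rho_i(t)=O(1/E_j)$ is a valid choice. By \textbf{F1} this gives
\[
\sum_i\rho_i(t)=O\Big(\sum_j\ell_j/E_j\Big)=O(1).
\]
As $E_0=O(1)$, we may assume $j\ge1$. All probabilities are conditional on $\mathcal I_i$. We use the fact that a convex combination of two independent vectors in $\R^k$, each with density at most $M$, has density at most $2^kM$.

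\textbf{Case 1: $u=v'$.} All existing chambers are known, so only the stream matters. By Lemma \ref{lem:local}, or by $H\le h_*$ if $v$ is the root, it can be active only within $O(w_j)$ of $\gamma(t)$. By \textbf{F5}, the final position of $v'$ has density $O(1/(b_j^{k-1}R_j))$. Unless $v$ is the root, the stream moves from there to an independent point. That point is the centre of a sibling or the crossing point of the parent, and in both cases has density $O(R_j^{-k})$. By (\ref{eq:volumes}) the probability is $O(w_j^k/(b_j^{k-1}R_j))=O(1/E_j)$.

\textbf{Case 2: $u\ne v'$, and $v'$ is a child of $u$.} Here $u$ is in phase 4, or a child of $u$ is in phase 1. Again only the stream matters, and it can be active only within $O(w_{j-1})$ of $\gamma(t)$. The visit $v'$ begins after $\tau_i$, so its centre is unknown. Hence the final position of $v'$ has density $O(R_{j-1}^{-k})$, as does the independent destination, if there is one. The probability is $O(w_{j-1}^k/R_{j-1}^k)=O(1/E_j)$.

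\textbf{Case 3: a child $u'$ of $u$, which does not contain leaf $i$, is in one of the phases 2 to 5.} This child begins after $\tau_i$. The stream and all unknown boxes are translates, by the variable $\xi$ of $u'$, of sets independent of $\xi$. The unknown boxes lie inside $K_{u'}$. By Lemma \ref{lem:local}, exposure forces $\y$ to be within $O(w_{j-1})$ of $K_{u'}$ or of the stream. Given the other variables, this confines $\xi$ to a set of volume $O(b_{j-1}^{k-1}w_{j-1})$. By (\ref{eq:volumes}) the probability is $O(1/E_j)$.

\textbf{Case 4: $u=v$ is in phase 5.} Only the stream matters. When $r\le\upsilon+w_j$ the visit is sheltered, so the stream can be active only within $O(w_{j-1})$ of $\gamma(t)$. Given $\upsilon$, the position $\gamma(t)$ is a translate of $\zeta$, with density $O(w_j^{-k})=O(R_{j-1}^{-k})$. This contributes $O(1/E_j)$. When $r>\upsilon+w_j$, exposure requires $\y$ to be within $O(w_j)$ of the point in \textbf{F5}. This contributes $O(w_j^k/(b_j^{k-1}R_j))=O(1/E_j)$.

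These cases are exhaustive. If $u=v$, then $v$ is in phase 4 or 5 because $t>\tau_i$. If $u$ is a proper ancestor of $v$, then the child of $u$ running at time $t$ comes after the child containing leaf $i$, and Case 2 or Case 3 applies.
\end{proof}

\begin{lemma}\label{lem:queries}
An algorithm that makes $Q$ queries to $f$ queries a point of the target with probability at most $1/10+O(Q/\ell)$.
\end{lemma}
\begin{proof}
We may fix the random choices of the algorithm. Fix $i$, and define the \emph{risk} of a sequence of queries as the sum of $\rho_i$ over their time coordinates. Run the algorithm on the predicted answers, and keep the longest initial sequence of queries with risk at most $1/10$. This sequence is determined by $\mathcal I_i$. By Lemma \ref{lem:risk} it contains an exposed point with probability at most $1/10$.

Suppose that the true run reaches the target and has risk at most $1/10$. It contains an exposed query, and it agrees with the predicted run up to and including the first one. That query therefore belongs to the kept sequence. By Markov's inequality,
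\[
\Pr[\text{the target is reached}]\le\tfrac1{10}+10\,\mathbb E[\text{risk of the true run}].
\]
The true run does not depend on $i$. Averaging over $i$ bounds the expectation by $O(Q/q)$, and $q=\Omega(\ell)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mono}]
It remains to place $f$ in the tube without creating other points of small gradient.

\textbf{The function.} Let $\chi(t,\y)\in[0,1]$ be a smooth cutoff. It equals $1$ when $\|\y\|\le W/2$ and $t\le t_1-2\ell$, and it equals $0$ when $\|\y\|\ge3W/4$ or $t\ge t_1-\ell$. We take its derivatives of order $i\le2$ to be $O(W^{-i})$, and $\partial_t\chi=O(1/\ell)$. Set $\Phi_0=V$ outside the tube, and inside it
\[
\Phi_0(\Psi(t,\y))=f(t,\y)+(1-\chi(t,\y))\big(V(\Psi(t,\y))-V(\Gamma(t))\big).
\]
Where $\chi<1$ only the root is active, by \textbf{F1}, \textbf{F2} and Lemma \ref{lem:local}. There $f=V\circ\Gamma$, and so
\begin{equation}\label{eq:collar}
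\Phi_0\circ\Psi=\chi\,V\circ\Gamma+(1-\chi)\,V\circ\Psi.
\end{equation}
The two definitions therefore agree near the boundary of the tube. Since $\sqrt\ell$ and $\Lambda$ are $O(W)$, Lemmas \ref{lem:tube} and \ref{lem:smooth} show that $\nabla\Phi_0$ is $O(1)$-Lipschitz. By Lemma \ref{lem:tube}, the part $t>2N$ of the tube lies in $z_0>2N$. On the half-space $z_0\le2N$ we thus have $\Phi_0=f$.

Let $K=\{\z:\|\z'\|\le C_1(z_0-N),\ z_0\le C_1N\}$, where the constant $C_1\ge2$ is so large that this truncated cone contains the part $t\ge2N$ of the tube. Put
\[
U=\dist(\cdot,K)^2,\qquad\Phi=\Phi_0+U.
\]
The gradient of $\Phi$ is $L_0$-Lipschitz for a constant $L_0\ge1$.

\textbf{The gradient is large outside the target.} Write $\nabla U=(-\alpha,\beta\z'/\|\z'\|)$ with $\beta\ge0$. If the nearest point of $K$ is its apex, then $\beta=2\|\z'\|$. Otherwise $\alpha\le C_1\beta$. Also $\alpha\ge0$ when $z_0\le2N$. There are four regions.
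\begin{itemize}
\item In the tube with $t\ge2N$ and $\chi=1$, we have $U=0$ and Lemma \ref{lem:slope} applies.
\item In the tube with $t\ge2N$ and $\chi<1$, we have $U=0$. By (\ref{eq:collar}) and part 3 of Lemma \ref{lem:tube}, $\partial_t(\Phi_0\circ\Psi)\ge3/2-O(\Lambda W/\ell)\ge1$.
\item Outside the tube with $z_0\ge2N$, we have $\nabla\Phi=(\Lambda-1-\alpha,\ \beta\z'/\|\z'\|)$, and the nearest point of $K$ is not the apex. Either $\beta\ge1$, or the first component is at least $\Lambda-1-C_1\ge1$.
\item Let $z_0\le2N$. If $\|\z'\|<4$, only the stream is active and $\partial_{z_0}\Phi=-1-\alpha\le-1$. Let $\|\z'\|\ge4$. If $\|\nabla U\|\le\min\{1,c_2/2\}$, then $z_0\ge4$, and Lemma \ref{lem:slope} gives $\|\nabla\Phi\|\ge c_2/2$. Otherwise, since $f$ is nondecreasing along $\z'$, we have $\|\nabla\Phi\|\ge\beta\ge\min\{8,\|\nabla U\|/(1+C_1)\}$.
\end{itemize}
Hence $\|\nabla\Phi\|\ge c_3$ outside the image of the target, for a constant $c_3>0$.

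\textbf{Rescaling.} We have $\Phi_0\ge-O(\ell)$, $\Phi(\boldsymbol 0)=1+N^2$ and $\ell\le N^2$. So $\Phi(\z)\ge\Phi(\boldsymbol 0)+\|\z\|^2/2-O(N^2)$. For a large constant $C_2$, the function
\[
\phi(\z)=\frac{\Phi(C_2N\z)}{L_0C_2^2N^2}
\]
has a $1$-Lipschitz gradient and satisfies the growth condition with $c_1=1/(2L_0)$. Outside the rescaled target, $\|\nabla\phi\|\ge c_3/(L_0C_2N)$. Choose $\ell$ so that this bound equals $2\epsilon$. Then $\ell=N^{2d/(d+4)}=\Theta(\epsilon^{-2d/(d+4)})$.

A query to $\phi$ is answered by at most one query to $f$. Counting the output as one more query, Lemma \ref{lem:queries} completes the proof.
\end{proof}

\section{Discussions}\label{sec:discussions}

The expectation of \cite{ot} is correct under the rank assumption, and for $m\le n-8$ its exact form is (\ref{eq:main}). The gain does not come from the extra gradients as such. It comes from the freedom to adjust the $m-1$ weights in the criticality condition, which lets the search ignore $m-1$ directions. Fixing the weights in advance gives up this freedom, and by Corollary \ref{cor:scalar} all of the gain with it. Without \textbf{A3} there is no gain in the worst case, since the objectives may all equal the function of Proposition \ref{prop:mono}.

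The conclusion also holds if a point is accepted when some gradient has norm at most $\epsilon$, or when the central descent direction $\boldsymbol V_c$ of \cite{ot} has norm at least $1/\epsilon$. Recall that $\boldsymbol V_c$ is the shortest vector with $\g_i^T\boldsymbol V_c\le-\|\g_i\|$ for all $i$. At non-critical points this gives
\[
\omega/\max_i\|\g_i\|\le1/\|\boldsymbol V_c\|\le\omega/\min_i\|\g_i\|.
\]
For $m\ge2$, \textbf{A3} gives $\|\g_i\|\ge\sigma/4$ on $\Omega$, which transfers Theorem \ref{the:upper}. In the instances of Theorem \ref{the:lower} we have $\omega\le\|\g_i\|\le1+\omega$, which transfers the lower bound.

\paragraph{Future work}
Three limitations remain. First, we prove optimality only for $d\ge9$. The restriction comes from fitting the chambers of one level inside those of the next. Some restriction is necessary, because for $m=1$ and $n=2$ the exponent is $1/2$ and not $2/3$. Second, the deterministic complexity is not determined here. Evaluating all of $\mathcal B$ and descending from the best cube gives $O(\epsilon^{-2d/(d+2)})$ queries without randomization, for a suitable $w$. Third, the constants in Theorem \ref{the:upper} grow at least exponentially with $n$. The theorem describes high accuracy in a fixed dimension, and it would be useful to know at what accuracy the gain begins.

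\appendix

\section{Proofs of Auxiliary Lemmas \ref{lem:tube} and \ref{lem:smin}}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:tube}]
Let $M$ be a large even integer. The grid graph on $\{1,\dots,M\}^k$ has a Hamiltonian cycle. Round all its corners in one fixed smooth way, within distance $1/10$ of the vertices. This gives a closed unit-speed curve $\boldsymbol c$ in $\R^k$, of length $\lambda=\Theta(M^k)$. Translate and parametrize it so that $\boldsymbol c(0)=\boldsymbol 0$ is the midpoint of an edge.

Lift it to the helix $r\mapsto(r/\lambda,\boldsymbol c(r))$ for $0\le r\le M\lambda$. Precede the helix by the ray $\{(r,\boldsymbol 0):r\le0\}$, and round the junction within distance $1/10$ by a convex planar arc. The resulting curve has the following properties, with constants independent of $M$. Its second and third derivatives with respect to arc length are bounded. Its first coordinate increases at rate $\Omega(M^{-k})$. Points that are at least a fixed arc length apart are at least a fixed distance apart, because non-adjacent edges of the cycle are at distance at least $1$ and successive turns differ in height by $1$. Consequently its normal discs of some constant radius $r_0$ form an embedded tube, and we may take $r_0$ below half the radius of curvature.

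Scale the curve by $W/r_0$, and take $M$ to be a large constant multiple of $N/W$. The helix then has diameter $O(N)$ and length $\Theta(M^dW)$, which exceeds $17\ell$. It rises at rate $\Omega((W/N)^k)=\Omega(N/\ell)$. Translate the curve so that its straight part ends at $(2N,\boldsymbol 0)$, parametrize it by arc length, and stop it at $t_1$. This is $\Gamma$.

Transport an orthonormal normal frame by $\boldsymbol n_i'=-(\boldsymbol n_i^T\Gamma'')\Gamma'$, as in \cite{bishop}, starting from the coordinate vectors. Put $\Psi(t,\y)=\Gamma(t)+\sum_iy_i\boldsymbol n_i(t)$. Then
\[
\partial_t\Psi=\Big(1-\sum_iy_i\boldsymbol n_i^T\Gamma''\Big)\Gamma'.
\]
Parts 3 and 4 follow from $\|\Gamma''\|\le1/(2W)$ and $\|\Gamma'''\|=O(W^{-2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smin}]
\textbf{Part 1.} The sum $\sum_p(2-H_p/H)_+^2$ is continuous in $H$, and strictly increasing once it is positive. It vanishes at $H=\frac12\min_pH_p$ and is at least $1$ at $H=\min_pH_p$. If only $p$ is active, the equation reads $H=H_p$.

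\textbf{Part 2.} Put $r_p=H_p/H\ge1$. The implicit function theorem gives
\[
\mu_p=\frac{(2-r_p)_+}{\sum_{p'}(2-r_{p'})_+\,r_{p'}}.
\]
Active pieces have $1\le r_p<2$, so $1/2\le\sum_p\mu_p\le1$. Inactive pieces contribute neither to this formula nor to the defining equation.

\textbf{Part 3.} The denominator above is at least $\sum_p(2-r_p)_+^2=1$. With at most four active pieces, $\|\nabla\mu_p\|$ is therefore bounded almost everywhere by a constant times the largest $\|\nabla r_{p'}\|$ over active $p'$. Active pieces have $\|\nabla H_p\|=O(\sqrt H)$, so $\|\nabla H\|=O(\sqrt H)$ and $\|\nabla r_p\|=O(1/\sqrt H)$. Hence
\[
\nabla^2H=\sum_p\mu_p\nabla^2H_p+\sum_p\nabla H_p\,\nabla\mu_p^T
\]
is $O(1)$ almost everywhere.
\end{proof}

\end{document}
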